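# Learning Monotone Decision Trees in Time Polynomial in the Size and Quasipolynomial in $1/\epsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a monotone Boolean function on $n$ variables with decision tree size $s$ can be learned to error $\epsilon$, from uniform random examples, in time $\mathrm{poly}(n,s)\cdot 2^{O(\log^3(1/\epsilon))}$. This is polynomial in $n$ and $s$ for errors as small as $2^{-(\log s)^{1/3}}$. In the algorithm of O'Donnell and Servedio the exponent of $s$ is $O(1/\epsilon^2)$, and in that of Blanc, Lange, Qiao and Tan it is $O(\log\log s+\log(1/\epsilon))$. The main ingredient is a bound on the average sensitivity of the *error* of a hypothesis, valid once a sparse set of edges of the cube has been removed.

The result also holds for partition size, for real-valued functions, and in the presence of random classification noise.

## 1 Introduction

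### 1.1 Learning to high accuracy from random examples.

With membership queries, decision trees of size $s$ can be learned to error $\epsilon$ under the uniform distribution in time $\mathrm{poly}(n,s,1/\epsilon)$ [12]. With random examples alone, no polynomial-time algorithm is known even for constant $\epsilon$. O'Donnell and Servedio [14] found one for *monotone* targets, but the degree of their polynomial grows rapidly as $\epsilon$ decreases. This paper asks how accurately such targets can be learned in a fixed polynomial amount of time.

### 1.2 Background: learning monotone decision trees.

The algorithm of [14] runs in time $\mathrm{poly}(n,s^{1/\epsilon^2})$. Here $s$ may be the *partition size* $P(f)$, the least number of parts in a partition of the cube into subcubes on which $f$ is constant. This is never more than the decision tree size. The analysis combines Friedgut's junta theorem [9] with a bound of $\sqrt{\log s}$ on average sensitivity.

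For monotone functions of decision tree size $s$, Blanc, Lange and Tan [3] gave a learner that outputs a decision tree and runs in time $\mathrm{poly}(n)\cdot s^{O(\sqrt{\log s}/\epsilon)}$. Blanc, Lange, Qiao and Tan [2] improved this to $\tilde O(n^2)\cdot(s/\epsilon)^{O(\log((\log s)/\epsilon))}$. Feldman [7] learns the larger class of $s$-term monotone DNF in time $\tilde O(n\,(s\log(s/\epsilon))^{O(\log(s/\epsilon))})$. For that class, Foroughmand-Araabi and Goliaei [8] recently ruled out polynomial statistical query algorithms. None of these upper bounds is polynomial in $s$ when $\epsilon\to0$.

The problem changes character at $\epsilon\approx1/\sqrt{\log s}$. The sensitivity bound of [14] lets one truncate the Fourier expansion at degree $\sqrt{\log s}/\epsilon$, and for smaller $\epsilon$ this degree exceeds $\log s$. A standard example (cf. [5]) shows that the difficulty is real. On $m=\lfloor\log s\rfloor$ variables, let $f$ be $1$ above the middle layer, $0$ below it, and random on it. Then $f$ is monotone, has a tree of size $s$, and typically has Fourier weight $\Omega(1/\sqrt m)$ at degrees $\Omega(m)$. Learning it to error $c/\sqrt m$, for a small constant $c$, requires seeing a constant fraction of the layer, and hence $s^{1-o(1)}$ examples.

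### 1.3 The main learning result.

We show that polynomial time suffices far below this threshold.

**Theorem 1** *Every monotone Boolean function $f$ on $\{-1,1\}^n$ can be learned from uniform random examples, to error $\epsilon$ and with confidence $1-\delta$, in time*
$$\mathrm{poly}(n,P(f))\cdot2^{O(\log^3(1/\epsilon))}\cdot\log(1/\delta).$$
*The degree of the polynomial is an absolute constant.*

Thus with $s=P(f)$ the time is $\mathrm{poly}(n,s)$ for all $\epsilon\ge2^{-O((\log s)^{1/3})}$. The table compares the dependence on $s$, omitting factors of $\mathrm{poly}(n)$.

| Error | [14] | [2] (trees only) | Theorem 1 |
|---|---|---|---|
| constant $\epsilon$ | $s^{O(1/\epsilon^2)}$ | $s^{O(\log\log s)}$ | $s^{O(1)}$ |
| $(\log s)^{-c}$, any fixed $c>0$ | $s^{O(\log^{2c}s)}$ | $s^{O(\log\log s)}$ | $s^{O(1)}$ |
| $2^{-(\log s)^{1/3}}$ | $s^{2^{O((\log s)^{1/3})}}$ | $s^{O((\log s)^{1/3})}$ | $s^{O(1)}$ |

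By the example above, the dependence on $s$ is optimal up to the degree of the polynomial once $\epsilon=o(1/\sqrt{\log s})$. The full result, Theorem 5, is stronger when $n$ is small: for $n=\mathrm{polylog}(s)$ the time stays polynomial down to $\epsilon=s^{-1/(\log\log s)^2}$. We do not obtain time $\mathrm{poly}(n,s,1/\epsilon)$. As in [14], and unlike [2], our hypothesis is a thresholded polynomial rather than a tree.

### 1.4 The approach: bounding the sensitivity of the error.

Regard $f$ as $\{0,1\}$-valued. Let $\partial_i$ be the discrete derivative, and let $\mathrm I(g)=\sum_i\mathbf E|\partial_ig|$. The following is a special case of our main inequality, Theorem 3.

**Theorem 2** *Let $f$ be monotone with $P(f)\le s$. Let $h:\{-1,1\}^n\to[0,1]$ satisfy $\|f-h\|_1\le\epsilon$ and $\mathrm I(h)\le\mathrm I(f)$. For a suitable $d=O(\log(s/\epsilon))$, discard at each $x$ the $d$ largest of the numbers $|\partial_ih(x)|$. Then the remaining numbers have expected sum $O(\epsilon\sqrt{d\log(d/\epsilon)})$.*

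The bound scales with the error, and the discarded edges can be read off from $h$. We "freeze" these edges and apply noise only along the others. The error $f-h$ survives a fair amount of this noise. The same noise lets us estimate averages of the smoothed target over subcubes that are too small ever to contain an example. From these averages we grow a deep decision tree, which exposes a function correlated with $f-h$. That function in turn reveals a new Fourier coefficient of $f$.

Several ingredients come from earlier work.

- The proof of Theorem 3 starts from the identity for average sensitivity in [14].
- Growing a tree by smoothed influences, with an analysis based on the inequality of O'Donnell, Saks, Schramm and Servedio [13], follows Blanc, Gupta, Lange and Tan [1]. Exploring such a tree one path at a time follows [4].
- Clipping a sparse polynomial and applying the Kushilevitz–Mansour algorithm to functions of the current hypothesis follows [10, 11, 7].
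- Refining a hypothesis until it passes a family of tests is in the spirit of [15].

## 2 Preliminaries

### 2.1 Boolean functions and complexity measures.

Throughout, $f:\{-1,1\}^n\to\{0,1\}$ is monotone, $n\ge2$, and $s\ge2$ is an upper bound on $P(f)$. Expectations, norms and inner products are uniform, and $\mathbf E_t$ is the average over a subcube $t$. We write $\log$ for the binary logarithm and $x^{\oplus i}$ for $x$ with coordinate $i$ flipped.

Let $\partial_ig(x)=(g(x^{i\to1})-g(x^{i\to-1}))/2$, so that $\partial_if\ge0$. If $a$ does not depend on $x_i$, then
$$\mathbf E[x_i\,a\,g]=\mathbf E[a\,\partial_ig].\tag{1}$$

We need the following consequence of the two-function inequality of [13, Section 3.3].

**Fact 1** *If $F$ is $\{0,1\}$-valued and has a decision tree of depth $\Delta$, then $|\mathrm{Cov}(F,g)|\le\Delta\max_i\mathbf E|\partial_ig|$ for every real-valued $g$.*

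### 2.2 Background: uniform distribution learning.

The learner receives independent examples $(x,f(x))$ with $x$ uniform. With probability $1-\delta$ it must output an efficiently evaluable hypothesis that differs from $f$ on at most an $\epsilon$ fraction of inputs. We assume $\epsilon,\delta\le1/2$. We also assume that $s$ is known, since the learner can try $s=2,4,8,\dots$ and check each hypothesis on fresh examples.

The following parameters are fixed for the whole paper:
$$d=\lceil2\log(s/\epsilon)\rceil+4,\qquad N=8d/\epsilon,\qquad L=\ln N,$$
$$\lambda=\sqrt{2dL},\qquad k=17\lambda,\qquad\theta=L/k,\qquad\beta=N^{-10}.$$
They satisfy $d\ge8$, $N\ge128$, $L\le d$, $\lambda\ge2$, $\beta\le\epsilon$ and $4/N\le\theta\le1$.

### 2.3 Fourier representation and noise.

Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat g(S)=\langle g,\chi_S\rangle$.

**Fact 2** ([12]) *Given query access to $\varphi:\{-1,1\}^n\to[-1,1]$ and $a>0$, one can list $\mathrm{poly}(1/a)$ sets in time $\mathrm{poly}(n,1/a)\log(1/\delta)$ so that, with probability $1-\delta$, every $S$ with $|\hat\varphi(S)|\ge a$ is listed.*

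This algorithm uses $\varphi$ only to estimate expectations of the form $\mathbf E[\varphi(y,z)\varphi(y',z)\chi_S(y)\chi_S(y')]$. It therefore still works if each query returns an independent unbiased estimate of $\varphi(x)$ lying in $[-1,1]$.

The noise operator $T_\eta$ averages over rerandomizing each coordinate independently with probability $1-e^{-\eta}\le\eta$. It is a self-adjoint contraction on $L^2$. Changing one coordinate at a time shows that $\|g-T_\eta g\|_1\le\eta\,\mathrm I(g)$.

## 3 The sensitivity of the error

### 3.1 Subcube partitions.

Fix a partition for $f$ with at most $s$ subcubes. Let $\mathrm{fix}(x)$ be the set of coordinates fixed by the subcube containing $x$. Whether $i\in\mathrm{fix}(x)$ does not depend on $x_i$, and $\partial_if(x)=0$ when $i\notin\mathrm{fix}(x)$.

The quantity $\mathbf E|\mathrm{fix}(x)|$ is the entropy of the partition, so $\mathrm I(f)\le\mathbf E|\mathrm{fix}(x)|\le\log s$. The indicator of a subcube has Fourier $\ell_1$-norm $1$, so $\sum_S|\hat f(S)|\le s$. We also have
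$$\mathbf E\big[|\mathrm{fix}(x)|\cdot\mathbf 1_{|\mathrm{fix}(x)|>d}\big]\le sd2^{-d}\le s2^{-d/2}\le\epsilon/4.\tag{2}$$

Following [14], let $Z(x)=\sum_{i\in\mathrm{fix}(x)}x_i$. By (1), for every $g$,
$$\langle g,Z\rangle=\mathbf E\sum_{i\in\mathrm{fix}(x)}\partial_ig(x),\qquad\text{and in particular}\quad\langle f,Z\rangle=\mathrm I(f).\tag{3}$$

**Lemma 3** *Every $r:\{-1,1\}^n\to[-1,1]$ satisfies $|\langle r,Z\rangle|\le\lambda\|r\|_1+\epsilon/2$.*

**Proof:** Consider the product measure in which $x_i$ has probability $e^{ax_i}/(2\cosh a)$. The probabilities of the subcubes sum to $1$, which says that $\mathbf E[e^{aZ}(\cosh a)^{-|\mathrm{fix}|}]=1$. Hence $\mathbf E[e^{aZ}\mathbf 1_{|\mathrm{fix}|\le d}]\le e^{a^2d/2}$. Taking $a=\pm\lambda/d$ gives
$$\Pr[|Z|>\lambda,\ |\mathrm{fix}|\le d]\le2e^{-\lambda^2/2d}=2/N.$$
This event contributes at most $2d/N=\epsilon/4$ to $\mathbf E|rZ|$. Points with $|\mathrm{fix}|>d$ contribute at most $\epsilon/4$ by (2). The remaining points contribute at most $\lambda\|r\|_1$. ∎

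The next lemma is the classical simulation of certificates by decision trees (see [6]).

**Lemma 4** *There is a decision tree $F$ of depth at most $\Delta:=\lceil\log(s/\beta)\rceil^2$ with $\Pr[F\ne f]\le\beta$.*

**Proof:** Let $m=\sqrt\Delta$, and call a subcube of the partition *short* if it fixes at most $m$ coordinates. The other subcubes have total measure at most $\beta$.

The tree works in $m$ rounds. In each round it outputs $0$ if no short $1$-subcube is consistent with the answers so far. Otherwise it picks one, queries its fixed coordinates, and outputs $1$ if $x$ lies in it. After $m$ rounds it outputs $0$ if the answers place $x$ in a short $0$-subcube, and $1$ otherwise.

This is correct on every short $1$-subcube. Suppose $x$ lies in a short $0$-subcube $C$. Each chosen $1$-subcube conflicts with $C$ at some coordinate. That coordinate has not been queried yet, since both subcubes agree with the earlier answers. So every round reads a new fixed coordinate of $C$, and the output is $0$. ∎

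### 3.2 Proof of the main inequality.

Let $h:\{-1,1\}^n\to[0,1]$ be any hypothesis, and put $r=f-h$. Let $\mathrm{top}(x)$ consist of the $\min(d,n)$ coordinates with the largest values of $|\partial_ih(x)|$, with ties broken by index.

**Theorem 3** *For every such $h$,*
$$\mathbf E\sum_{i\notin\mathrm{top}(x)}|\partial_ih(x)|\ \le\ \lambda\|r\|_1+\mathrm I(h)-\mathrm I(f)+\epsilon.$$

**Proof:** By (3) and Lemma 3,
$$\mathbf E\sum_{i\in\mathrm{fix}(x)}|\partial_ih|\ \ge\ \langle h,Z\rangle=\mathrm I(f)-\langle r,Z\rangle\ \ge\ \mathrm I(f)-\lambda\|r\|_1-\epsilon/2.$$
Subtracting this from $\mathrm I(h)$ bounds the expected sum over $i\notin\mathrm{fix}(x)$. If $|\mathrm{fix}(x)|\le d$, the sum over $i\notin\mathrm{top}(x)$ is no larger than the sum over $i\notin\mathrm{fix}(x)$. Otherwise it is larger by at most $|\mathrm{fix}(x)|$, and (2) applies. ∎

Call the edge $\{x,x^{\oplus i}\}$ *frozen* if $i\in\mathrm{top}(x)\cap\mathrm{top}(x^{\oplus i})$, and *open* otherwise. Let $c_i(x)$ be the indicator that it is open. Then $c_i$ does not depend on $x_i$, it can be computed from $O(n)$ values of $h$, and every point meets at most $d$ frozen edges.

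Our first three test functions are
$$\varphi_1=\sum_ix_i\,\mathrm{sgn}(\partial_ih),\qquad\varphi_2=\sum_ix_ic_i,\qquad\varphi_3=1-2h.$$

**Corollary 5** *Suppose $V:=\|r\|_2^2\ge\epsilon$ and $|\langle r,\varphi_j\rangle|\le\epsilon$ for $j=1,2,3$. Then $\mathrm I(h)\le d$ and*
$$\sum_i\mathbf E[c_i(\partial_ir)^2]\le kV.\tag{4}$$

**Proof:** By (1), $\mathrm I(h)=\langle h,\varphi_1\rangle\le\langle f,\varphi_1\rangle+\epsilon\le\mathrm I(f)+\epsilon\le d$. Checking the cases $f=0$ and $f=1$ gives $|r|=2r^2-r\varphi_3$, so $\|r\|_1\le3V$. The right side of Theorem 3 is therefore at most $3\lambda V+2\epsilon\le4\lambda V$.

An open edge lies outside the top set of at least one of its endpoints. Hence $\sum_i\mathbf E[c_i|\partial_ih|]\le8\lambda V$. By (1) again,
$$\sum_i\mathbf E[c_i\partial_if]=\langle f,\varphi_2\rangle\le\langle h,\varphi_2\rangle+\epsilon\le9\lambda V.$$
Finally, $(\partial_ir)^2\le|\partial_ir|\le\partial_if+|\partial_ih|$. ∎

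**Remarks:**

1. With $h=0$, Theorem 3 gives $\mathrm I(f)\le\lambda\mathbf E[f]+\epsilon$. For constant $\epsilon$ this recovers the bound of [14] up to a factor $O(\sqrt{\log\log s})$.
2. Freezing is necessary. In the example of Section 1.2, let $h$ equal $1/2$ on the middle layer and $f$ elsewhere. Then $\sum_i\mathbf E(\partial_ir)^2=\Theta(V\log s)$.

## 4 Noise that avoids the frozen edges

### 4.1 The sweep operator.

A *$\rho$-sweep* starts at a point $x$ and visits each coordinate once, in a uniformly random order $\pi$. On visiting $i$, it examines the edge in direction $i$ at the current point. If the edge is frozen, nothing happens. If it is open, coordinate $i$ is rerandomized with probability $1-\rho$.

Let $Y$ be the final point and $J$ the number of visits that find a frozen edge. Define
$$K_\rho g(x)=\mathbf E[g(Y)],\qquad K^B_\rho g(x)=\mathbf E[g(Y)\mathbf 1_{J\le B}].$$

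Equivalently, $K_z=\mathbf E_\pi[U_{\pi(1),z}\cdots U_{\pi(n),z}]$, where $U_{i,z}g=g-(1-z)c_ix_i\partial_ig$. This formula makes sense for complex $z$. On each edge in direction $i$, the operator $U_{i,z}$ preserves the mean of the two values and multiplies their difference by $z$ or by $1$. Thus $K_z$ is a polynomial in $z$ whose $L^2$ operator norm satisfies
$$\|K_z\|\le1\qquad\text{for }|z|\le1.\tag{5}$$

For $\rho\in[0,1]$, each $U_{i,\rho}$ is symmetric and stochastic. So if the starting point is uniform, each intermediate point is uniform given $\pi$, and the reversed trajectory is again a $\rho$-sweep from a uniform point.

**Lemma 6** *For a uniform starting point and any $\rho\in[0,1]$, we have $\mathbf E[J]\le d$ and*
$$\|K_\rho f-K_\rho^Bf\|_2^2\le\Pr[J>B]\le2e^{2d}2^{-B/2}.$$

**Proof:** By uniformity, $\mathbf E[J]=\sum_i\mathbf E[1-c_i]\le d$. The first inequality in the display holds because $0\le f\le1$.

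Now reveal $\pi$ one step at a time, and let $J_1$ count the frozen visits among the first $\lceil n/2\rceil$. Before each of these steps at least $n/2$ coordinates remain, so the visit is frozen with conditional probability at most $2d/n$. Hence $\mathbf E[2^{J_1}]\le(1+2d/n)^n\le e^{2d}$. By reversibility the same holds for the last $\lceil n/2\rceil$ steps. If $J>B$, one of the two counts exceeds $B/2$, and Markov's inequality finishes the proof. ∎

### 4.2 The error survives a sweep.

The operators $U_{i,z}$ need not commute, so we use analyticity in place of a spectral decomposition. Let $\Gamma$ be the set of numbers $1/2+jN^{-4}$, $j\in\mathbf Z$, that lie in $[1/2,\,1-\theta/4]$.

**Lemma 7** *If $V=\|r\|_2^2\ge\epsilon$ and (4) holds, then $|\langle r,K_\rho r\rangle|\ge N^{-4}$ for some $\rho\in\Gamma$.*

**Proof:** The polynomial $\psi(z)=\langle r,K_zr\rangle/V$ has real coefficients and is bounded by $1$ on the unit disc. Also $\psi(1)=1$ and $\psi'(1)=\sum_i\mathbf E[c_i(\partial_ir)^2]/V\le k$.

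We first show that
$$1-\psi(a)\le2k(1-a)\qquad\text{for }0\le a<1,\tag{6}$$
which is a case of Julia's lemma. We may assume $\psi$ is nonconstant. Let $p(a)=(1-a)/(1+a)$. The hyperbolic distance between real points $a,b$ of the disc is $|\ln(p(a)/p(b))|$. So for $a<b<1$ the Schwarz–Pick lemma gives
$$p(\psi(a))/p(a)\le p(\psi(b))/p(b).$$
The right side tends to $\psi'(1)$ as $b\to1$, and (6) follows.

Next consider
$$\Psi(\zeta)=\psi\Big(\frac{1+e^{-\theta\sin\zeta}}2\Big)$$
on the strip $0\le\mathrm{Re}\,\zeta\le\pi/2$. There $\mathrm{Re}\sin\zeta\ge0$, so $|\Psi|\le1$. On the right boundary $\sin\zeta$ is real and at least $1$. Thus on that boundary $|\Psi|$ is at most $\mu$, the maximum of $|\psi|$ on $[1/2,\,1-\theta/4]$.

At $\zeta=1/(2L)$ the argument of $\psi$ is within $\theta/(4L)=1/(4k)$ of $1$, so $\Psi(\zeta)\ge1/2$ by (6). Hadamard's three-lines theorem gives $1/2\le\mu^{1/(\pi L)}$. Hence $\mu\ge N^{-\pi\ln2}\ge2N^{-3}$.

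By Cauchy's estimate, $|\psi'|\le4/\theta\le N$ on $[1/2,\,1-\theta/4]$. So $|\psi(\rho)|\ge N^{-3}$ for some $\rho\in\Gamma$. Since $V\ge1/N$, the lemma follows. ∎

### 4.3 Estimating averages over small subcubes.

Fix $\rho\in\Gamma$. With $\Delta=O(d^2)$ as in Lemma 4, set
$$\tau=\beta/\Delta,\qquad\eta=\tau^2/d,\qquad D=\min\{n,\lceil18d/(\eta\tau^2\beta)\rceil\}.$$
Each of $1/\tau$, $1/\eta$ and $D$ is at most $N^{O(1)}$. We call a quantity *moderate* if it is at most
$$\mathrm{poly}(n)\cdot2^{O(d)}\cdot D^{O(k)}.$$

An *estimator* for a number is a randomized procedure whose output has that number as its expectation. It may draw examples and evaluate $h$, each at unit cost. It is *moderate* if its running time and the absolute value of its output are always moderate.

**Proposition 8** *There are an integer $B$, with $2^B$ moderate, and a function $u$ such that*
$$\|K_\rho f-K_\rho^Bf\|_2\le\tau,\qquad\|u-T_\eta K_\rho f\|_2\le\tau,$$
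*and $\mathbf E_t[u]$ has a moderate estimator for every subcube $t$ of codimension at most $D$.*

**Proof:** We express $K_\rho$ approximately in terms of sweeps with much heavier noise. Let $\xi=1/(300D)$. For each integer $M\ge1$, Appendix A gives explicit $\rho_0,\dots,\rho_{2M}\in[0,\xi]$ and reals $\alpha_0,\dots,\alpha_{2M}$ with
$$\sum_m|\alpha_m|\le(119/\xi)^M,\qquad\sum_{j\ge0}\Big|\rho^j-\sum_m\alpha_m\rho_m^j\Big|\le\frac{\rho^M}{1-\rho}+2^{-M}.\tag{7}$$
By (5) and Cauchy's formula, every coefficient of the polynomial $K_z$ has operator norm at most $1$. Hence
$$\Big\|K_\rho-\sum_m\alpha_mK_{\rho_m}\Big\|\le Ne^{-\theta M/4}+2^{-M}.$$
This is at most $\tau/2$ for some $M=O(L/\theta)=O(k)$.

Choose $B=O(d+k\log D)$ so that $(119/\xi)^M(2e^{2d}2^{-B/2})^{1/2}\le\tau/2$, and put
$$u=T_\eta\sum_m\alpha_mK^B_{\rho_m}f.$$
Both norm bounds now follow from Lemma 6.

For any $g$, the average $\mathbf E_t[T_\eta g]$ is the expectation of $\mathbf E_{t'}[g]$, where $t'$ is obtained by applying the noise to the values fixed by $t$. So it suffices to give an estimator for $\mathbf E_t[K^B_{\rho_m}f]$. Write $|t|$ for the codimension of $t$ and $t_i$ for its fixed values. By reversibility,
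$$\mathbf E_t[K^B_{\rho_m}f]=2^{|t|}\,\mathbf E[f(y)\,\mathbf 1_{Y\in t}\,\mathbf 1_{J\le B}],$$
where the sweep starts at a uniform point $y$.

Draw an example $(y,f(y))$ and run the sweep from $y$, with one change. On visiting a coordinate $i$ fixed by $t$, set it to $t_i$, and record twice the probability that the true sweep would have left it with that value. The recorded factor is $1+\rho_my_it_i$ at an open edge and $1+y_it_i$ at a frozen edge. Output $f(y)\mathbf 1_{J\le B}$ times the product of these factors.

Each coordinate is visited once, so this output has the required expectation. It is at most $2^B(1+\xi)^D\le e2^B$. ∎

### 4.4 Approximate monotonicity.

The function $K_\rho f$ need not be monotone, because changing $x$ changes which frozen edges the sweep meets. The next proposition bounds this defect in terms of $h$ alone.

**Proposition 9** *There are functions $w:\{-1,1\}^n\to[0,1]$ and $b_1,\dots,b_n\ge0$ with*
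$$\|w-T_\eta K_\rho f\|_2\le2\tau,\qquad\partial_iw\ge-b_i,\qquad\sum_i\mathbf E[b_i^2]\le(d+1)/\eta.$$
*For any subcube $t$, one can approximate $\mathbf E_t[b_i]$ to within $a$, with confidence $1-\delta$, in time $\mathrm{poly}(n,2^B,1/a)\log(1/\delta)$.*

**Proof:** Let $\omega=(\pi,e)$, where $\pi$ is a random order and $e_1,\dots,e_n$ are independent instructions. Each $e_i$ equals $*$ with probability $\rho$ and is a uniform bit otherwise. Write $x^\omega$ for $x$ with each coordinate $i$ such that $e_i\ne*$ overwritten by $e_i$.

A sweep from $x$ draws such a list and replaces $e_i$ by $*$ at each frozen visit. The list it actually executes has the following density with respect to the law of $\omega$. Apply $\omega$ to $x$ in the order $\pi$, and let $J$ count the frozen visits. The density is $\rho^{-J}$ if $e_i=*$ at all of these visits, and $0$ otherwise.

Let $\Lambda(x,\omega)$ be this density times $\mathbf 1_{J\le B}$. Since $\rho\ge1/2$, we have $0\le\Lambda\le2^B$. Using Lemma 6 for the last item,
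$$K^B_\rho f(x)=\mathbf E_\omega[\Lambda(x,\omega)f(x^\omega)],\qquad\mathbf E_\omega[\Lambda(x,\omega)]\le1,\qquad\mathbf E_{x,\omega}[\Lambda\ln\Lambda]\le d.$$
Let $\Lambda'=T_\eta\Lambda$, with the noise acting on $x$, and define
$$w(x)=\mathbf E_\omega[\Lambda'(x,\omega)f(x^\omega)],\qquad b_i(x)=\mathbf E_\omega|\partial_i\Lambda'(x,\omega)|.$$
Then $0\le w\le1$. Since $\Lambda$ is bounded by $2^B$ and computable from $\mathrm{poly}(n)$ values of $h$, nested sampling approximates $\mathbf E_t[b_i]$ in the stated time.

*Closeness.* Let $x'$ be uniform, and obtain $x$ from $x'$ by rerandomizing a set $W$ of coordinates as in $T_\eta$. Let $\omega$ be the list executed by a sweep from $x'$. Then
$$\|w-T_\eta K^B_\rho f\|_1\le\Pr[f(x^\omega)\ne f(x'^{\,\omega})].$$
The point $Y=x'^{\,\omega}$ is uniform and independent of $W$, and $x^\omega$ agrees with it outside $W$. So this probability is at most
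$$\Pr[W\cap\mathrm{fix}(Y)\ne\emptyset]\le\eta\log s\le\tau^2.$$
Both functions take values in $[0,1]$, so their $L^2$ distance is at most $\tau$. Proposition 8 now gives $\|w-T_\eta K_\rho f\|_2\le2\tau$.

*Derivatives.* Write $E_i$ for averaging over $x_i$, and let $f_\omega(x)=f(x^\omega)$. Then
$$\partial_i(\Lambda'f_\omega)=(E_i\Lambda')\,\partial_if_\omega+(\partial_i\Lambda')\,E_if_\omega.$$
The function $f_\omega$ is monotone and $\{0,1\}$-valued, so the right side is at least $-|\partial_i\Lambda'|$. Thus $\partial_iw\ge-b_i$.

*Size of the defect.* Cauchy–Schwarz and $\mathbf E_\omega[E_i\Lambda']\le1$ give $b_i^2\le\mathbf E_\omega[(\partial_i\Lambda')^2/E_i\Lambda']$, with $0/0=0$. A standard entropy computation, given in Appendix B, shows that every $g\ge0$ satisfies
$$\sum_i\mathbf E\Big[\frac{(\partial_iT_\eta g)^2}{E_iT_\eta g}\Big]\le\frac{\mathbf E[g\ln g]+1}\eta.\tag{8}$$
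Apply (8) to $g=\Lambda(\cdot,\omega)$ and average over $\omega$. ∎

## 5 Learning monotone Boolean functions

### 5.1 Detecting an inaccurate hypothesis.

**Theorem 4** *Given access to $h:\{-1,1\}^n\to[0,1]$ and to random examples of $f$, one can specify $N^{O(1)}$ test functions, each having a moderate estimator at every point. If $\|f-h\|_2^2\ge\epsilon$, then $|\langle f-h,\varphi\rangle|>\beta$ for at least one test $\varphi$.*

**Proof:** The tests are $\varphi_1,\varphi_2,\varphi_3$ and three more for each $\rho\in\Gamma$. Fix $\rho$, and take $u$, $w$ and $b_i$ from Propositions 8 and 9.

*The tree.* For a subcube $t$ and a coordinate $i$ not fixed by $t$, let
$$\mathrm{score}_i(t)=|\mathbf E_t[\partial_iu]|+2\mathbf E_t[b_i]+\mathbf E_t|\partial_ih|.$$
If $|t|<D$, the score can be approximated in moderate time to within $\tau/2$, with failure probability at most $\beta/(n2^D)$. For the first term, apply Proposition 8 to the two halves of $t$.

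Define a random decision tree $\mathcal T$, whose nodes we identify with subcubes. At a node $t$ of depth less than $D$, approximate all the scores using fresh randomness. If some approximation exceeds $3\tau/2$, query the first such coordinate. Otherwise make $t$ a leaf. All nodes of depth $D$ are leaves.

Write $\bar g$ for the function that averages $g$ over each leaf of $\mathcal T$. The three tests are
$$\varphi_4=K_\rho h,\qquad\varphi_5=\mathbf E_{\mathcal T}[h-\bar h],\qquad\varphi_6=\mathbf E_{\mathcal T}[\bar u].$$
One sweep gives an estimator for $\varphi_4(x)$. For $\varphi_5(x)$ and $\varphi_6(x)$, generate only the path of $x$ in a fresh copy of $\mathcal T$, and then estimate the average over the leaf reached. These estimators are moderate.

*Most leaves have small scores.* Suppose for a contradiction that $\|r\|_2^2\ge\epsilon$ and that $|\langle r,\varphi\rangle|\le\beta$ for every test. By Corollary 5 and Lemma 7, we have $\mathrm I(h)\le d$, and we may fix $\rho\in\Gamma$ with
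$$|\langle r,K_\rho r\rangle|\ge N^{-4}.\tag{9}$$

With probability at least $1-\beta$, all approximations in $\mathcal T$ are accurate. Consider such a tree. If an internal node $t$ queries $i$, then
$$\tau^2\le\mathrm{score}_i(t)^2\le3\big((\mathbf E_t[\partial_iu])^2+4\mathbf E_t[b_i^2]+\mathbf E_t|\partial_ih|\big).$$
Multiply by $2^{-|t|}$ and sum over the internal nodes. The functions $\mathbf 1_tx_i$ attached to these nodes are orthogonal, so the first terms sum to at most $\|u\|_2^2\le4$. Nodes that query the same coordinate are disjoint, so the other terms sum to at most $4\sum_i\mathbf E[b_i^2]+\mathrm I(h)$. Therefore
$$\tau^2\,\mathbf E_x[\text{depth of the leaf of }x]\le3\big(4+4(d+1)/\eta+d\big)\le18d/\eta.$$

Call a leaf *finished* if all of its scores are at most $2\tau$. Leaves of depth less than $D$ are finished, and so, vacuously, are leaves of depth $n$. By Markov's inequality and the choice of $D$, the unfinished leaves have total measure at most $\beta$.

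*Covariances within leaves.* Since $|\partial_iw|\le\partial_iw+2b_i$, every coordinate $i$ not fixed by a finished leaf $t$ satisfies
$$\mathbf E_t|\partial_iw|\le2\tau+\mathbf E_t|w-u|,\qquad\mathbf E_t|\partial_ih|\le2\tau.$$
Also $\|w-u\|_2\le3\tau$.

Apply Fact 1 on each finished leaf to the restriction of the tree $F$ from Lemma 4. Replacing $f$ by $F$ costs at most $\beta$, and so does discarding the unfinished leaves. As $\Delta\tau=\beta$, we get $|\langle f,w-\bar w\rangle|\le7\beta$ and $|\langle f,h-\bar h\rangle|\le4\beta$. Allowing for inaccurate trees,
$$\mathbf E_{\mathcal T}|\langle f,w-\bar w\rangle|\le8\beta,\qquad\mathbf E_{\mathcal T}|\langle f,h-\bar h\rangle|\le5\beta.\tag{10}$$

*The contradiction.* We have $\|h-\bar h\|_2^2=\langle f-r,h-\bar h\rangle$. So (10) and the test $\varphi_5$ give $\mathbf E_{\mathcal T}\|h-\bar h\|_2^2\le6\beta$. Next, for every $\mathcal T$,
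$$\langle r,w\rangle=\langle r,\bar u\rangle+\langle r,\bar w-\bar u\rangle+\langle f,w-\bar w\rangle-\langle h-\bar h,w\rangle.$$
Averaging over $\mathcal T$ and using the test $\varphi_6$,
$$|\langle r,w\rangle|\le\beta+3\tau+8\beta+\sqrt{6\beta}.$$
Moreover,
$$|\langle r,K_\rho f-w\rangle|\le\|r-T_\eta r\|_1+\|T_\eta K_\rho f-w\|_2\le2\eta d+2\tau\le4\beta.$$
Finally, the test $\varphi_4$ gives $|\langle r,K_\rho h\rangle|\le\beta$. Altogether,
$$|\langle r,K_\rho r\rangle|\le17\beta+\sqrt{6\beta}\le3N^{-5},$$
which contradicts (9). ∎

### 5.2 From tests to Fourier coefficients.

Each test calls $h$ many times, so repeatedly adding tests to $h$ would make it too slow to evaluate. We use the tests only to locate Fourier coefficients of $f$.

**Theorem 5** *A monotone $f:\{-1,1\}^n\to\{0,1\}$ with $P(f)\le s$ can be learned from uniform random examples, to error $\epsilon$ and with confidence $1-\delta$, in time*
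$$\mathrm{poly}(n,s,1/\epsilon)\cdot\min\{n,N\}^{O\left(\sqrt{\log(s/\epsilon)\,\log N}\right)}\cdot\log(1/\delta),$$
*where $N=\Theta(\log(s/\epsilon)/\epsilon)$.*

**Proof:** Let $R\ge s+1$ be a moderate bound on the running times and outputs of the estimators in Theorem 4. It does not depend on $h$. Put
$$\gamma=\beta^2/(4R^3),\qquad\kappa=\gamma^3/(32s^2).$$
The algorithm maintains a family $\mathcal S$, initially empty, and a polynomial $q=\sum_{S\in\mathcal S}q_S\chi_S$. It repeats the following steps.

1. Let $h=\min\{1,\max\{0,q\}\}$. Take the tests of Theorem 4 for $h$, together with the extra test $q-h$, and divide each of them by $R$.
2. Apply Fact 2 to each scaled test, with threshold $\gamma/(4s)$.
3. For each listed $S\notin\mathcal S$, compute from random examples an estimate $q_S$ of $\hat f(S)$ with error at most $\gamma\kappa/(8s)$. Add $S$ to $\mathcal S$ if $|q_S|\ge3\kappa/4$.
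4. If no set was added, stop and output $\mathbf 1[h\ge1/2]$.

Assume that all estimates and all applications of Fact 2 succeed. Every $S\in\mathcal S$ has $|\hat f(S)|\ge\kappa/2$, so $|\mathcal S|\le2s/\kappa$. Hence there are at most $2s/\kappa+1$ rounds, and at all times
$$\sum_{S\in\mathcal S}|q_S-\hat f(S)|\le\gamma/4.\tag{11}$$
In particular $|q-h|\le|q|\le s+1$, so every scaled test takes values in $[-1,1]$.

We claim that a set is added whenever $\|f-h\|_2^2\ge\epsilon$. There are two cases.

- If $\|q-h\|_2\le\beta/(2R)$, the test $\varphi$ supplied by Theorem 4 has $|\langle f-q,\varphi\rangle|\ge\beta/2$.
- Otherwise, the pointwise inequality $(q-f)(q-h)\ge(q-h)^2$ gives $|\langle f-q,q-h\rangle|\ge\beta^2/(4R^2)$.

In both cases some scaled test $\varphi$ satisfies $|\langle f-q,\varphi\rangle|\ge\gamma$. By (11),
$$\sum_{S\notin\mathcal S}|\hat f(S)|\,|\hat\varphi(S)|\ge3\gamma/4.$$
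Sets with $|\hat\varphi(S)|<\gamma/(4s)$ contribute at most $\gamma/4$ to this sum. By Parseval's identity there are at most $16s^2/\gamma^2$ other sets, and all of them are listed in step 2. So some listed $S\notin\mathcal S$ has $|\hat f(S)|\ge\kappa$, and it is added. This proves the claim.

On termination, therefore, $\|f-h\|_2^2<\epsilon$, and the output has error less than $4\epsilon$. Running the algorithm with $\epsilon/4$ gives error $\epsilon$.

An evaluation of $h$ takes time $\mathrm{poly}(n,s/\kappa)$, which is moderate. After dividing the failure probability $\delta$ among all the steps, the total time is a moderate quantity times $\log(1/\delta)$. Since $D\le\min\{n,N\}^{O(1)}$ and $k=O(\sqrt{dL})$, this is the stated bound. ∎

### 5.3 Learning to high accuracy in polynomial time.

**Proof of Theorem 1:** The middle factor in Theorem 5 is at most $2^{O(\sqrt d\,L^{3/2})}$. We have $\sqrt d\,L^{3/2}\le d+L^3$, and
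$$L^3\le4\ln^3(8d)+4\ln^3(1/\epsilon)=O(d+\log^3(1/\epsilon)).$$
Since $2^{O(d)}=\mathrm{poly}(s/\epsilon)$, the theorem follows. ∎

If $n=\mathrm{polylog}(s)$ and $\epsilon\ge s^{-1/(\log\log s)^2}$, then $\sqrt{dL}\,\log n=O(\log s)$. Theorem 5 then gives time $\mathrm{poly}(s)\log(1/\delta)$, as claimed in Section 1.3.

## 6 Generalizations: real-valued functions and noisy labels

**Corollary 10** *The time bounds of Theorems 1 and 5 hold for learning a monotone $f:\{-1,1\}^n\to[0,1]$ to $L^1$ error $\epsilon$.*

**Proof:** Let $m=\lceil2/\epsilon\rceil$. The functions $\mathbf 1[f\ge j/m]$, for $1\le j\le m$, are monotone and have partition size at most $P(f)$. Their average is within $\epsilon/2$ of $f$ at every point. Learn each to error $\epsilon/2$ with confidence $1-\delta/m$, and average the hypotheses. ∎

**Corollary 11** *Suppose each Boolean label is flipped independently with a known probability $\nu<1/2$. Then Theorems 1 and 5 hold with an extra factor $\mathrm{poly}(1/(1-2\nu))$ in the running time.*

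**Proof:** Labels are used only in the estimator of Proposition 8 and in the estimates of $\hat f(S)$. Both are linear in the labels. Replace each observed label $\ell$ by $(\ell-\nu)/(1-2\nu)$, whose expectation is the true label. ∎

## 7 Conclusion

We have shown that monotone functions of partition size $s$ can be learned from random examples in a fixed polynomial time for errors down to $2^{-(\log s)^{1/3}}$. Whether time $\mathrm{poly}(n,s,1/\epsilon)$ is possible remains open.

The only factor in our bound that is not polynomial in $n$, $s$ and $1/\epsilon$ is $D^{O(k)}$. The depth $D$ is polynomial in $1/\epsilon$ because the scores in Section 5.1 are compared with an absolute threshold. A version of the argument with thresholds relative to the local error might allow $D=\mathrm{polylog}(s/\epsilon)$. That would extend the polynomial range to $\epsilon=s^{-1/(\log\log s)^2}$ for every $n$.

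## References

[1] G. Blanc, N. Gupta, J. Lange, and L.-Y. Tan. Universal guarantees for decision tree induction via a higher-order splitting criterion. In *NeurIPS*, 2020. arXiv:2010.08633.

[2] G. Blanc, J. Lange, M. Qiao, and L.-Y. Tan. Properly learning decision trees in almost polynomial time. In *FOCS*, 2021. arXiv:2109.00637.

[3] G. Blanc, J. Lange, and L.-Y. Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. In *ITCS*, 2020. arXiv:1911.07375.

[4] G. Blanc, J. Lange, and L.-Y. Tan. Reconstructing decision trees. arXiv:2012.08735, 2020.

[5] N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *Journal of the ACM*, 43(4):747–770, 1996.

[6] H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288(1):21–43, 2002.

[7] V. Feldman. Learning DNF expressions from Fourier spectrum. In *COLT*, 2012. arXiv:1203.0594.

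[8] M.-H. Foroughmand-Araabi and S. Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.

[9] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18(1), 1998.

[10] P. Gopalan, A. Kalai, and A. Klivans. Agnostically learning decision trees. In *STOC*, 2008.

[11] A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In *FOCS*, 2009.

[12] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.

[13] R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. In *FOCS*, 2005. arXiv:cs/0508071.

[14] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37(3):827–844, 2007.

[15] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

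## A Proof of the extrapolation bounds (7)

Let $\ell_m(z)=\sum_j\ell_{m,j}z^j$, for $0\le m\le2M$, be the Lagrange basis polynomials for the nodes $m/(2M)$. Put
$$\rho_m=\frac{\xi m}{2M},\qquad\alpha_m=\sum_{j\le M}\ell_{m,j}(\rho/\xi)^j.$$
The product formula for $\ell_m$ gives
$$\sum_{m,j}|\ell_{m,j}|\le\sum_m\frac{2^{2M}(2M)^{2M}}{m!\,(2M-m)!}\le(4e)^{2M}\le119^M.$$
This proves the first bound.

For $j\le2M$ we have $\sum_m(m/2M)^j\ell_m(z)=z^j$. So $\sum_m\alpha_m\rho_m^j$ equals $\rho^j$ for $j\le M$, and equals $0$ for $M<j\le2M$. For the remaining $j$,
$$\sum_{j>2M}\Big|\sum_m\alpha_m\rho_m^j\Big|\le(119/\xi)^M\frac{\xi^{2M+1}}{1-\xi}\le(119\xi)^M\le2^{-M}.$$
Adding $\sum_{j>M}\rho^j\le\rho^M/(1-\rho)$ proves the second bound. ∎

## B Proof of the entropy bound (8)

We may assume $g$ is not identically zero, so that $g_\sigma=T_\sigma g$ is positive for $\sigma>0$. Let $\mathcal I(g)=\sum_i\mathbf E[(\partial_ig)^2/E_ig]$. This functional is convex and is invariant under flipping any set of coordinates. Since $T_\sigma$ is an average of such flips, $\mathcal I(g_\sigma)$ is nonincreasing in $\sigma$.

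We have $\frac{d}{d\sigma}g_\sigma=-\sum_ix_i\partial_ig_\sigma$. By (1),
$$-\frac{d}{d\sigma}\mathbf E[g_\sigma\ln g_\sigma]=\sum_i\mathbf E[\partial_ig_\sigma\cdot\partial_i\ln g_\sigma]\ge\mathcal I(g_\sigma).$$
The last step uses $(a-b)(\ln a-\ln b)\ge2(a-b)^2/(a+b)$ for $a,b>0$. Integrating over $0<\sigma\le\eta$ and using $a\ln a\ge-1$ gives $\eta\,\mathcal I(g_\eta)\le\mathbf E[g\ln g]+1$. ∎
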